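# The Limits of Equilibrium Refinement in Nash Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash Q-learning backs up the payoffs of an equilibrium of the stage game defined by the current Q-values. We ask which equilibria can be excluded from this step if the update is to keep a fixed point in every discounted stochastic game. With three or more agents, no equilibrium payoff of any stage game can be excluded. With two agents, all equilibria that are not quasi-strict can be excluded at once, while a quasi-strict equilibrium can be excluded only if another equilibrium has the same payoffs. The negative results follow from a forcing theorem. Given a stage game and an equilibrium payoff, we construct a stochastic game, with the same agents and actions, in which every stationary equilibrium produces that stage game and that payoff at a designated state. It follows that Q-learning with perfect, proper, Pareto-undominated, or Lemke-Howson equilibria has no fixed point on an open set of games. On those games its value estimates almost surely fail to converge.

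**Keywords:** Multiagent Learning, Q-learning, Stochastic Games, Equilibrium Refinement

## 1. Introduction

Reinforcement learning methods for multiagent systems must specify what a state is worth when its worth depends on several decision makers. Nash Q-learning (Hu and Wellman, 2003) treats the Q-values at a state as a one-period game and uses the payoffs of a Nash equilibrium of that game. Such games often have several equilibria, and some of them look like poor predictions. One may be worse for every agent than another, or may use a weakly dominated action.

Game theory offers many *refinements* that discard such equilibria. Hu and Wellman experiment with several selection rules, and they close by observing that each refinement suggests its own version of Q-learning. Their convergence proof has two ingredients: the update has a fixed point, and it is a contraction. For unrestricted Nash equilibrium the first ingredient always holds, so attention has gone mainly to the second. For a refinement, the first is already in doubt.

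We call a refinement *viable* if its update has a fixed point in every stochastic game, and we ask which refinements are viable. The requirement is weak. The refinement may retain many equilibria, and the choice among them may use full knowledge of the stochastic game. Zinkevich et al. (2005) showed that retaining only one equilibrium of each stage game is not enough. Their examples leave open how many must be retained.

For three or more agents, we show that a refinement is viable exactly when it retains every equilibrium payoff of every stage game. For two agents, a real restriction is possible. Harsanyi's quasi-strict equilibria form a viable refinement, and every viable refinement must contain each quasi-strict equilibrium whose payoffs are not shared by another equilibrium. These results determine, for any number of agents, exactly which equilibria are indispensable. They hold for each fixed discount factor and each fixed choice of action sets.

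Our method is to surround one state with a feedback mechanism built from other states. The mechanism reads the stage game and its value, and changes the stage game unless both are on target. A topological argument shows that a suitable feedback law exists. We then implement the law through the agents' own incentives.

Section 2 reviews the background, and Section 3 defines refined Q-learning. Section 4 proves the characterization and draws its consequences for learning. Section 5 applies it to familiar refinements. The final sections discuss related work and remaining questions.

## 2. Background Concepts

We fix $n\ge2$ agents, finite action sets $A^i$ with at least two elements each, and a discount factor $\beta\in(0,1)$. Let $A=\prod_iA^i$ and $N=n|A|$. The symbol $\|\cdot\|$ denotes the maximum norm.

### 2.1 Stochastic Games and Stage Games

A *stage game* is a payoff table $M=(M^1,\dots,M^n)\in\mathbb R^N$. We write $\sigma M\in\mathbb R^n$ for the payoff vector of a mixed profile $\sigma$, and $NE(M)$ for the set of Nash equilibria.

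**Definition 1** *A* twin *of $\sigma\in NE(M)$ is a different equilibrium $\sigma'$ with $\sigma'M=\sigma M$. An equilibrium is* quasi-strict *(Harsanyi, 1973) if every agent gives positive probability to each of its pure best responses.*

A *stochastic game* has a finite state set $S$, reward vectors $r(s,a)\in\mathbb R^n$, and transition probabilities $p(s'|s,a)$. A *stationary equilibrium* is a profile of stationary strategies that is a Nash equilibrium for the discounted rewards from every initial state. We use two standard facts, both also stated by Hu and Wellman (2003).

**Theorem 2 (Fink, 1964)** *Every stochastic game has a stationary equilibrium.*

**Lemma 3 (Filar and Vrieze, 1997)** *Given $v:S\to\mathbb R^n$, put*
$$Q(s,a)=r(s,a)+\beta\sum_{s'}p(s'|s,a)\,v(s'). \tag{1}$$
*A stationary profile $\pi$ is an equilibrium with values $v$ if and only if $\pi(s)\in NE(Q(s))$ and $v(s)=\pi(s)Q(s)$ for all $s$.*

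### 2.2 Geometric Tools

Let $E=\{(M,\sigma):\sigma\in NE(M)\}$ be the equilibrium graph.

**Theorem 4 (Kohlberg and Mertens, 1986)** *$E$ is homeomorphic to $\mathbb R^N$, and the projection $(M,\sigma)\mapsto M$ is a proper map of degree $\pm1$.*

**Theorem 5 (Hopf; see Spanier, 1966, Chapter 8)** *Let $(D,D_0)$ be a compact polyhedral pair with $\dim D\le N$ and $H^N(D,D_0;\mathbb Z)=0$. Then every continuous map $D_0\to S^{N-1}$ extends to $D$. Also, two self-maps of $S^{N-1}$ with the same degree are homotopic.*

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. Besides the usual rules for images and dimensions, we use the following facts (Bochnak et al., 1998, Chapters 2 and 9).

- **Triangulation.** A compact semialgebraic set has a semialgebraic triangulation in which finitely many given semialgebraic subsets are unions of open simplices.
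- **Triviality.** The target of a continuous semialgebraic map has a finite semialgebraic partition such that, over each part, the map is topologically a product projection.
- **Extension.** A continuous semialgebraic function on a closed semialgebraic subset of $\mathbb R^d$ extends to one on $\mathbb R^d$.
- **Finiteness.** An open semialgebraic subset of $\mathbb R^d$ is a finite union of sets $\{p_1>0,\dots,p_m>0\}$, with polynomials $p_j$.

We also need **relative approximation**. Suppose $f$ is continuous on a compact semialgebraic set and semialgebraic on a closed semialgebraic subset $D_0$. Then $f$ is a uniform limit of continuous semialgebraic maps that equal $f$ on $D_0$. To see this, take a polynomial map $P$ within $\varepsilon$ of $f$, extend $f-P$ from $D_0$, clip the coordinates of the extension to $[-\varepsilon,\varepsilon]$, and add $P$.

## 3. Refined Q-Learning

**Definition 6** *A* refinement *$R$ assigns a nonempty set $R(M)\subseteq NE(M)$ to each stage game $M$.*

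We impose no continuity or invariance on $R$. At time $t$, an *$R$-learner* chooses $\pi_t(s)\in R(Q_t(s))$ for each state, possibly using the whole history, and forms the value estimates $V_t(s)=\pi_t(s)Q_t(s)$. It then observes a transition from $(s,a)$ to $s'$ and updates that entry:
$$Q_{t+1}(s,a)=(1-\alpha_t)Q_t(s,a)+\alpha_t\big[r(s,a)+\beta V_t(s')\big]. \tag{2}$$
Nash Q-learning is the case $R=NE$.

**Definition 7** *A table $Q$ is a* fixed point *of $R$ if there are $\pi(s)\in R(Q(s))$ such that (1) holds with $v(s)=\pi(s)Q(s)$. A refinement is* viable *if it has a fixed point in every stochastic game. An equilibrium $\sigma$ of $M$ is* indispensable *if $\sigma\in R(M)$ for every viable $R$.*

By Lemma 3, every fixed point comes from a stationary equilibrium. We can therefore refute viability by controlling all stationary equilibria of a game.

**Definition 8** *A stochastic game* forces *the pair $(M_0,v_0)$ if it has a state $s_0$ at which every stationary equilibrium satisfies $Q(s_0)=M_0$ and $v(s_0)=v_0$.*

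## 4. Existence of Fixed Points

Fix a stage game $M_0$ and an equilibrium $\sigma_0$. Let $v_0=\sigma_0M_0$ and $\xi_0=(M_0,v_0)$. We will force $\xi_0$ under the following assumption.

**Assumption 1** *Either $n\ge3$, or $n=2$ and $\sigma_0$ is quasi-strict and has no twin.*

### 4.1 A Feedback Law

The other states of a stochastic game are affected by play at $s_0$ only through its payoffs. We must therefore work with the *payoff graph*
$$G=\gamma(E),\qquad \gamma(M,\sigma)=(M,\sigma M).$$
The map $\gamma$ is proper, and $G$ is a closed semialgebraic set of dimension at most $N$. Unlike $E$, it need not be a manifold, since $\gamma$ identifies twins. Our first lemma limits the effect of these identifications.

**Lemma 9** *The noncontractible fibers of $\gamma:E\to G$ all lie in a semialgebraic set $T\subset E$ of dimension at most $N-2$.*

**Proof.** Let $T$ consist of those $(M,\sigma)$ for which some twin $\sigma'$ differs from $\sigma$ in the strategies of at least two agents.

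Suppose a fiber contains a point $(M,\sigma)\notin T$. Each twin of $\sigma$ then differs from it in one agent's strategy. Along the segment joining the two profiles, all payoffs and all gains from deviation are affine, so the segment lies in the fiber. The fiber is thus star-shaped, and hence contractible.

To bound $\dim T$, fix the supports $I_i$ and $I'_i$ of $\sigma^i$ and $\sigma'^i$. The two profiles and their common payoff $v$ have
$$\sum_i(|I_i|+|I'_i|-2)+n$$
parameters. Given these, $M$ satisfies
$$M^i(a^i,\sigma^{-i})=v^i\quad(a^i\in I_i),\qquad M^i(a^i,\sigma'^{-i})=v^i\quad(a^i\in I'_i).$$
For every $i$, the probability vectors $\sigma^{-i}$ and $\sigma'^{-i}$ are distinct, and therefore linearly independent. Equations with different $(i,a^i)$ involve disjoint entries of $M$. So all $\sum_i(|I_i|+|I'_i|)$ equations are independent, and $\dim T\le N-n\le N-2$. □

Choose $L>\|M_0\|$. Let $G^\circ$, $\partial G$, and $\bar G$ be the parts of $G$ where $\|M\|<L$, $\|M\|=L$, and $\|M\|\le L$, respectively.

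**Lemma 10** *Let $O$ be a nonempty, relatively open, semialgebraic subset of $G^\circ$. There is a continuous map $F_0:\bar G\setminus O\to\mathbb R^N\setminus\{0\}$ with $F_0(M,v)=M$ on $\partial G$.*

**Proof.** Put $Y=G^\circ\setminus O$ and $X=\gamma^{-1}(Y)$. We use integer cohomology with compact supports. The pair $(\bar G\setminus O,\partial G)$ is compact and triangulable, and its $N$th cohomology group is $H_c^N(Y)$. By Theorem 5, it suffices to show that this group is zero.

Positive rescaling preserves equilibria. Hence $M\mapsto LM/(L+\|M\|)$ identifies $E$ with $E^\circ=\gamma^{-1}(G^\circ)$, and $E^\circ\cong\mathbb R^N$. Since $E^\circ\setminus X$ is nonempty and open, the map $H^N_c(E^\circ\setminus X)\to H^N_c(E^\circ)$ is onto. Also $H_c^{N+1}(E^\circ\setminus X)=0$. The exact sequence of the closed subset $X$ now gives $H^N_c(X)=0$.

Let $Z$ be the mapping cylinder of $\gamma:X\to Y$. As $\gamma$ is proper, the projection $Z\to Y$ is a proper homotopy equivalence. We obtain an exact sequence
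$$H^N_c(Z\setminus X)\longrightarrow H^N_c(Y)\longrightarrow H^N_c(X)=0. \tag{3}$$

By triviality and triangulation, $Y$ is a finite union of open simplices over each of which $\gamma$ is a product. Consider one such simplex $\tau$, with dimension $d$ and fiber $P$. The part of $Z\setminus X$ above it is the product of $\tau$ and the open cone on $P$. Its $N$th cohomology with compact supports is the reduced group $\tilde H^{N-d-1}(P)$.

This group vanishes if $P$ is contractible. Otherwise Lemma 9 gives $d+\dim P\le N-2$, and the group vanishes because $N-d-1>\dim P$. Adding the simplices in order of increasing dimension, and applying the exact sequence of a closed subset at each step, we get $H_c^N(Z\setminus X)=0$. The claim follows from (3). □

For $\xi=(M,v)$, call $\xi^i=(M^i,v^i)$ the *block* of agent $i$. Call a map *separated* on a set if each of its coordinates depends there on only one block.

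**Lemma 11** *Let $n=2$ and let Assumption 1 hold. Then $\gamma$ is a homeomorphism over a neighborhood of $\xi_0$ in $G$. Moreover, on a neighborhood of $\xi_0$ in $\mathbb R^{N+2}$ there is a separated, continuous, semialgebraic map $\Phi$ to $\mathbb R^N$, with $\Phi(\xi_0)=0$, whose restriction to $G$ is a coordinate chart.*

**Proof.** Write $\sigma_0=(x_0,y_0)$, with supports $I$ and $J$. By quasi-strictness, a game and profile $(M,x,y)$ near $(M_0,\sigma_0)$ belong to $E$ exactly when the supports are $I$ and $J$ and the vectors $M^1_{IJ}y$ and $x^\top M^2_{IJ}$ are constant.

Consider the linear system
$$M^1_{IJ}\,y=v^1\mathbf 1,\qquad \mathbf 1^\top y=1,\qquad y\in\mathbb R^J.$$
At $\xi_0$ its only solution is $y_0$. Otherwise there would be another solution $y$ close to $y_0$, and $(x_0,y)$ would be a twin. The coefficient matrix therefore has independent columns, and the least-squares solution $\hat y(\xi^1)$ is a continuous rational function near $\xi^1_0$. Define $\hat x(\xi^2)$ in the same way.

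Since $\gamma$ is proper and $\gamma^{-1}(\xi_0)$ is a single point, all preimages of points near $\xi_0$ are near $(M_0,\sigma_0)$. Thus $\xi\mapsto(M,\hat x,\hat y)$ inverts $\gamma$ there.

Finally, we give coordinates on $E$ near $(M_0,\sigma_0)$. Fix $i_0\in I$ and $j_0\in J$. Take the probabilities $x_i$ for $i\in I\setminus\{i_0\}$ and $y_j$ for $j\in J\setminus\{j_0\}$. Take also all entries of $M$ except $M^1_{ij_0}$ and $M^2_{i_0j}$ for those same $i$ and $j$. The indifference equations determine the omitted entries continuously, because $x_{i_0},y_{j_0}>0$. After substituting $\hat x$ and $\hat y$, each of these $N$ coordinates is a function of one block. Subtracting their values at $\xi_0$ gives $\Phi$. □

**Lemma 12** *Under Assumption 1 there is a continuous semialgebraic map $F:\mathbb R^{N+n}\to\mathbb R^N$ such that*

1. *$F(M,v)=M$ whenever $\|M\|\ge L$;*
2. *the only zero of $F$ on $G$ is $\xi_0$;*
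3. *if $n=2$, then $F$ is separated on a neighborhood of $\xi_0$.*

**Proof.** *Case 1: $n\ge3$.* Triangulate $\bar G$ with $\partial G$ as a subcomplex and $\xi_0$ as a vertex. Apply Lemma 10 to the open star $O$ of $\xi_0$. By relative approximation we may take $F_0$ semialgebraic. Extend it over the star by
$$F_0\big((1-t)\xi_0+t\zeta\big)=tF_0(\zeta),\qquad 0\le t\le1,$$
in simplicial coordinates, for $\zeta$ in the link of $\xi_0$. The only zero is $\xi_0$. Set $F=F_0$ on $\bar G$ and $F=M$ on $\{\|M\|\ge L\}$. These definitions agree on the overlap, and the extension property completes the construction.

*Case 2: $n=2$.* In the chart of Lemma 11, let $O=\{\|\Phi\|<2c\}$ for small $c>0$, and take $F_0$ from Lemma 10. We first show that $F_0$ has degree $\pm1$ on the sphere $\{\|\Phi\|=2c\}$.

Extend $F_0$ continuously over $O$ in any way, and by $M$ outside $\bar G$. Then $F_0\circ\gamma$ agrees with the projection of Theorem 4 outside a compact set, so it has degree $\pm1$. All its zeros lie in the ball $\gamma^{-1}(O)$. Its degree on the boundary of that ball is therefore $\pm1$.

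After reversing one coordinate of $\Phi$ if necessary, $F_0$ and $\Phi$ have the same degree on the sphere. By Theorem 5, we can extend $F_0$ without zeros over the shell $\{c\le\|\Phi\|\le2c\}$ so that it matches $\Phi$ on the inner sphere. Put $F_0=\Phi$ inside that sphere. Relative approximation on $\bar G\setminus\{\|\Phi\|<c\}$ makes $F_0$ semialgebraic without adding zeros or changing it on the inner sphere or on $\partial G$.

Now set $F=F_0$ on $\bar G$, $F=M$ on $\{\|M\|\ge L\}$, and $F=\Phi$ on a closed cube about $\xi_0$ in $\mathbb R^{N+2}$. For a small enough cube these definitions agree on overlaps. Extend as before. □

### 4.2 Implementing the Feedback

We now build the stochastic game. Put
$$H=\frac{n(L+1)}{\beta^2},\qquad W=\frac H{1-\beta},\qquad \delta=\frac1{4W}.$$
All rewards will be bounded by $H$ in absolute value, so all values are bounded by $W$. Note that $2\delta\le\beta$.

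A *link of weight $w$* to state $s'$ is a transition of probability $w/\beta$. It adds $w\,v(s')$ to the Q-value. Unassigned probability goes to an absorbing state with zero rewards, and unspecified rewards are zero. An agent not mentioned at a state has no influence there. When we give an agent two choices, its remaining actions are copies of one of them.

A *switch* is a state $u$ with an *owner*, a set of *observers* that excludes the owner, and a companion state $u'$. The owner chooses $+$ or $-$, and each observer receives $H$ or $-H$ accordingly. Choice $+$ also has a link of weight $\delta$ to $u'$. Writing $z_u=\Pr(+)-\Pr(-)$, we have
$$v^i(u)=Hz_u\,\mathbf 1[i\text{ observes }u]+\tfrac12(1+z_u)\,\delta v^i(u'). \tag{4}$$

At the designated state $s_0$, joint action $a$ has a link of weight $\beta$ to a state $e_a$. That state has links of weight $\beta/n$ to switches $c_{1,a},\dots,c_{n,a}$. The only observer of $c_{i,a}$ is agent $i$, and its owner is any other agent.

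In a stationary equilibrium, write $M=Q(s_0)$ and $\xi=(M,v(s_0))$. Then $\xi\in G$. By (4) and $\delta W=1/4$,
$$\big|M^i(a)-(L+1)z_{c_{i,a}}\big|\le\tfrac14. \tag{5}$$
In particular, $\|\xi\|<K$, where $K=L+2$.

We will add finitely many further switches. The *core* consists of $s_0$, the states $e_a$, all switches, and their companions. A quantity is *known to agent $k$* if it is a fixed continuous semialgebraic function of $k$'s core values, defined on the cube where these values lie in $[-W,W]$.

Agent $k$ knows its block $\xi^k$, since $M^k(a)=\beta v^k(e_a)$. It also knows the setting of each switch it observes, since (4) gives
$$z_u=\frac{2v^k(u)-\delta v^k(u')}{2H+\delta v^k(u')}.$$
We say that $u$ *follows* a quantity $\theta$ if $\theta>0$ implies $z_u=1$ and $\theta<0$ implies $z_u=-1$.

**Lemma 13** *Assign to each switch $u$ a quantity $\theta_u$ known to some agent. The game can be completed, with finitely many states and rewards bounded by $H$, so that each $u$ follows $\theta_u$ in every stationary equilibrium.*

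**Proof.** Suppose $\theta_u$ is known to $j$ but $u$ is owned by $k\ne j$. Add a switch $\tilde u$ with owner $j$ and observer $k$. Assign $\theta_u$ to $\tilde u$, and assign $z_{\tilde u}$ to $u$. If both switches follow their assignments, then $u$ follows $\theta_u$. We may thus assume that each quantity is known to the owner. The core is now fixed.

Fix an agent $k$. Call a function $f$ of $k$'s core values *realizable* if we can attach finitely many states so that some state has $v^k=\lambda f$, for a constant $\lambda>0$. This equality must hold in every stationary equilibrium of every completion with rewards bounded by $H$. By prefixing a state with a single link, we can replace $\lambda$ by any sufficiently small positive number.

Constants and core values are realizable, as are positive multiples of realizable functions. If $f$ and $g$ are realizable, we may give them the same $\lambda$. A state with a link to each then realizes $f+g$, and a state where $k$ chooses between two such links realizes $\max(f,g)$.

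For products, suppose $v^k(s')=\lambda f$ and $v^k(s'')=\mu g$. Create a state where $k$ chooses a row and another agent $j$ chooses a column. Their rewards, in that order, are:

| | *Left* | *Right* |
|---|---|---|
| *Up* | $\frac12,\ -1$ | $-\frac12,\ 1$ |
| *Down* | $0,\ 1$ | $0,\ -1$ |

Give row *Up* a link of weight $\delta$ to $s'$, and column *Right* a link of weight $\delta$ to $s''$. Put $w=\frac12+\delta\lambda f\in[\frac14,\frac34]$ and $d=\delta\mu g$. The Q-values of $k$ are
$$\begin{pmatrix}w&w-1+d\\0&d\end{pmatrix}.$$
Those of $j$ differ from its rewards by at most $1/2$. The strict best responses form a cycle, as in matching pennies, so both agents mix in any equilibrium. Indifference of $k$ requires $\Pr(\textit{Right})=w$, and its value is then $wd$.

Hence $(\frac12+\delta\lambda f)g$ is realizable. Taking $g=-1$ and adding $\frac12$ shows that negatives are realizable. Subtracting $g/2$ then shows that $fg$ is realizable. So is every expression formed from polynomials by maxima, minima, and differences.

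Now let $k$ own $u$. Apply the finiteness property to the complement of the compact set $\{\theta_u\le0\}$. It yields a function
$$P_+=\max\big(0,\ \max_l\min_m p_{lm}\big)$$
that is positive on the cube exactly where $\theta_u>0$. Define $P_-$ likewise for $-\theta_u$. Give $u'$ a single link to a state realizing $P_+-P_-$. The owner's advantage from choosing $+$ is $\delta v^k(u')$, which has the sign of $\theta_u$. □

**Theorem 14** *Under Assumption 1, some stochastic game with the given agents, action sets, and discount factor forces $(M_0,v_0)$.*

**Proof.** Take $F$ from Lemma 12, and index its coordinates by pairs $(i,a)$. We specify the remaining switches and all assigned quantities, complete the game by Lemma 13, and consider any stationary equilibrium.

*Case 1: $n\ge3$.* For each coordinate $x$ of each block $\xi^j$ with $j\ne1$, add a switch $u$ observed by agents $1$ and $j$ and owned by a third agent. Let it follow $x-Kz_u$, which is known to $j$. If this quantity were positive, we would have $z_u=1$ and $x>K$, which is impossible. Likewise it cannot be negative. Hence $Kz_u=x$, and agent 1 knows an exact copy of $\xi$.

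Using this copy, let $c_{i,a}$ follow $-F_{i,a}(\xi)$. Suppose $F_{i,a}(\xi)>0$. Then $z_{c_{i,a}}=-1$, so (5) gives $M^i(a)\le-L-\frac34$. Property 1 of Lemma 12 now gives $F_{i,a}(\xi)=M^i(a)<0$, a contradiction. A negative value is excluded in the same way. Thus $F(\xi)=0$, and property 2 gives $\xi=\xi_0$.

*Case 2: $n=2$.* Choose $\rho>0$ such that $F$ is separated within distance $2\rho$ of $\xi_0$. By compactness, there is $\eta>0$ with $\|F\|\ge\eta$ on
$$\{\zeta\in G:\ \|\zeta\|\le K,\ \|\zeta-\xi_0\|\ge\rho\}.$$
Choose $\varepsilon=K/m<\min(\rho,\frac12)$, with $m$ an integer. Take it so small that moving a point of $[-K,K]^{N+2}$ by at most $\varepsilon$ changes $F$ by less than $\eta$.

For each coordinate $x$ of each block, add $m$ switches owned by that block's agent and observed by the other agent. Let the $l$th switch follow $x+K-(2l-1)\varepsilon$. If exactly $l$ of these quantities are positive and the others are negative, then $\varepsilon$ times the sum of the settings equals $-K+2l\varepsilon$, which is within $\varepsilon$ of $x$. If one quantity is zero, the same expression lies in $[x-\varepsilon,x+\varepsilon]$. Thus each agent $k$ knows a vector $\xi^{[k]}$ that is within $\varepsilon$ of $\xi$ and is exact on its own block.

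For each $(i,a)$, let $k$ be an agent whose block determines $F_{i,a}$ within distance $2\rho$ of $\xi_0$. Let $c_{i,a}$ follow $-F_{i,a}(\xi^{[k]})$. Since $\varepsilon<\frac34$, the sign argument of Case 1 still applies and gives $F_{i,a}(\xi^{[k]})=0$.

As this holds for every coordinate, $\|F(\xi)\|<\eta$, and therefore $\|\xi-\xi_0\|<\rho$. Both $\xi$ and $\xi^{[k]}$ now lie where $F$ is separated, so $F_{i,a}(\xi)=F_{i,a}(\xi^{[k]})=0$. Again $\xi=\xi_0$. □

### 4.3 Viable Refinements

The third agent was used only to copy a real number exactly from one agent's values to another's. The next result shows that no other construction could force every equilibrium payoff with two agents. It extends the theorem of Norde (1999) from bimatrix games to stochastic games, and is proved in Appendix A.

**Theorem 15** *Every two-agent stochastic game has a stationary equilibrium $\pi$ such that $\pi(s)$ is a quasi-strict equilibrium of $Q(s)$ at every state.*

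We can now state the characterization.

**Theorem 16**

1. *For $n\ge3$, a refinement $R$ is viable if and only if, for every $M$,*
$$\{\sigma M:\sigma\in R(M)\}=\{\sigma M:\sigma\in NE(M)\}.$$
2. *For $n=2$, the quasi-strict equilibria form a viable refinement.*
3. *For $n\ge3$, an equilibrium is indispensable if and only if it has no twin. For $n=2$, it is indispensable if and only if it is quasi-strict and has no twin.*

**Proof.** Suppose $R$ retains all equilibrium payoffs. Take a stationary equilibrium from Theorem 2, and replace each $\pi(s)$ by a member of $R(Q(s))$ with the same payoffs. Equation (1) still holds, so $R$ is viable. This argument applies for every $n$. Conversely, if $n\ge3$ and $R$ omits a payoff $v_0$ of $M_0$, then $R$ has no fixed point in a game that forces $(M_0,v_0)$. This proves the first assertion.

Every bimatrix game has a quasi-strict equilibrium (Norde, 1999), so these equilibria form a refinement. It is viable by Theorem 15.

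For the third assertion, Theorem 14 shows that the listed equilibria are indispensable. An equilibrium with a twin can be deleted from $NE$ without losing a payoff, so it is dispensable. For $n=2$, the second assertion shows that equilibria which are not quasi-strict are dispensable too. □

### 4.4 On the Consequences for Learning

We impose the usual conditions on (2). The rate $\alpha_t\in[0,1]$ is chosen before the next state is drawn. Almost surely, the rates applied to each entry have infinite sum, and their squares have sum bounded by a fixed constant.

**Corollary 17** *Let Assumption 1 hold. Suppose some open neighborhood $U$ of $\xi_0$ contains no pair $(M,\sigma M)$ with $\sigma\in R(M)$. Then there is a nonempty open set of stochastic games, on a fixed state set, in which $R$ has no fixed point. In each of these games, $V_t$ almost surely fails to converge, for every initial table and every way of selecting from $R$.*

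**Proof.** Stationary equilibria lie in a compact set and have a closed graph as rewards and transitions vary. Hence, in all games close enough to the game of Theorem 14, every stationary equilibrium has $(Q(s_0),v(s_0))\in U$. In these games $R$ has no fixed point.

The iterates of (2) are bounded. Split each entry into a running average of the terms $r(s,a)+\beta\sum_{s'}p(s'|s,a)V_t(s')$ and a running average of bounded martingale differences. The latter tends to zero almost surely (Tsitsiklis, 1994, Lemma 1). So, outside a null set, $V_t\to v$ implies that $Q_t$ tends to the table $Q$ in (1).

Any limit point of $\pi_t$ then satisfies the conditions of Lemma 3. Thus $(Q_t(s_0),V_t(s_0))$ tends to a point of $U$ and eventually lies in $U$. This contradicts $\pi_t(s_0)\in R(Q_t(s_0))$. □

The open set includes games in which all transition probabilities are positive. The failure therefore does not depend on absorbing states.

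## 5. Examples in Two-Action Games

Two stage games suffice to rule out many familiar refinements, already with two agents and two actions each.

| Game I | *Left* | *Right* |
|---|---|---|
| *Up* | 10, 9 | 0, 3 |
| *Down* | 3, 0 | 2, 2 |

| Game II | *Left* | *Right* |
|---|---|---|
| *Up* | 1, 1 | 1, 0 |
| *Down* | 1, 3 | 0, 0 |

### 5.1 Selection by Payoffs or by Algorithm

Game I is the third game in Figure 1 of Hu and Wellman (2003). Its two pure equilibria are the two kinds used in their convergence theorem, a global optimum and a saddle point. It also has a mixed equilibrium, with $\Pr(\textit{Up})=1/4$, $\Pr(\textit{Left})=2/9$, and payoffs $(20/9,\,9/4)$.

This equilibrium is quasi-strict and has no twin. By Theorem 14, there is a stochastic game in which every stationary equilibrium presents the agents with exactly Game I at $s_0$, and has them play the mixed equilibrium.

All nearby stage games have the same pattern of three equilibria. In each, the mixed equilibrium is strictly worse for both agents than $(\textit{Up},\textit{Left})$, and every Lemke-Howson path from the artificial starting point ends at a pure equilibrium. Corollary 17 therefore applies to the Pareto-undominated equilibria, the welfare-maximizing equilibria, the best-expected-Nash rule of Hu and Wellman, and the endpoints of these paths. It applies even to a learner that may use all four.

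### 5.2 Perfect and Proper Equilibria

In Game II, *Left* is strictly dominant, and agent 1 may play *Up* with any probability $x$. The payoffs are $(1,\,3-2x)$. The equilibrium with $x=1/2$ is quasi-strict and has no twin. It is thus indispensable, although it uses the weakly dominated action *Down*.

In a nearby game, agent 1 can mix in equilibrium only if its actions tie against *Left*, and then *Down* is again weakly dominated. Equilibria that avoid weakly dominated actions therefore give agent 2 a payoff near 1 or near 3, and Corollary 17 applies to them.

Perfect equilibria (Selten, 1975) and proper equilibria (Myerson, 1978) avoid weakly dominated actions, so neither is viable. One can still define perfection for a whole stochastic game, by placing trembles at every state. Future trembles then perturb the Q-values, and the limiting stage game does not record that effect.

## 6. Related Work

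Bowling (2000) and Littman (2001) examined the conditions under which Nash Q-learning and its variants converge. Greenwald and Hall (2003) proposed backups based on correlated equilibrium.

The closest predecessor of our work is Zinkevich et al. (2005). They constructed turn-taking games whose unique stationary equilibrium is mixed, and showed that two such games can have the same Q-values but different strategies and values. Their argument rules out single-valued selection by exploiting an agent's indifference. Theorem 14 applies to arbitrary stage games, including games with only isolated equilibria such as Game I, and identifies what a set-valued rule must retain.

Other impossibility theorems for refinements rest on different requirements. Norde et al. (1996) use a consistency condition that varies the set of players. Brandl and Brandt (2023) fix the players and impose axioms on cloned actions and convex combinations of games. We fix both players and actions, and require only that (1) be solvable. Under this requirement, two players behave differently from three.

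Norde (1999) proved that bimatrix games have quasi-strict equilibria. Hansen and Nie (2026) gave a proof using four simplicial maps and a fixed-point step. Appendix A uses the same scheme, with semialgebraic triangulations in place of polyhedral best-response regions. For generic stochastic games, quasi-strictness is part of the regularity theory of Doraszelski and Escobar (2010). Theorem 15 needs no genericity.

Our methods have precedents as well. Govindan and Wilson (2005) use Hopf's extension theorem to remove equilibrium components of index zero, and Lemma 10 is an argument of Vietoris-Begle type. Arithmetic by game gadgets comes from work on equilibrium complexity (Daskalakis et al., 2009, Etessami and Yannakakis, 2010), which Daskalakis et al. (2023) carried to stochastic games. The additional difficulty here is that the target stage game is prescribed, and the gadgets can observe only its payoffs.

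## 7. Conclusions

We have determined which equilibria a Nash Q-learner must be allowed to use if its update is always to have a fixed point. With three or more agents, it needs every equilibrium payoff. With two agents, it may restrict itself to quasi-strict equilibria, and it needs each of these that has no twin. In both cases, inefficiency or the use of a weakly dominated action is not sufficient reason to exclude an equilibrium. A general method for selecting among stationary equilibria must use information beyond the individual stage games.

Two questions remain. For two agents, we have identified the individually indispensable equilibria, but not which families of twins can be deleted together. Also, our construction gives no useful bound on the number of states. Such a bound would indicate how large an environment must be before a given refinement can fail.

## Appendix A. Quasi-Strict Stationary Equilibria

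We prove Theorem 15. Let $X=\prod_s\Delta(A^1)$ and $Y=\prod_s\Delta(A^2)$ be the polytopes of stationary strategies.

Against $y\in Y$, agent 1 faces a Markov decision process whose optimal action values are continuous and semialgebraic in $y$. Let $b(y)$ be the face of $X$ consisting of the strategies that use only optimal actions at every state. The level sets of $b$ are semialgebraic, and $b(y')\subseteq b(y)$ for all $y'$ near $y$. Define the face $b(x)$ of $Y$ in the same way.

It suffices to find $x$ in the relative interior of $b(y)$ and $y$ in the relative interior of $b(x)$. Such a pair is a stationary equilibrium. Its optimal actions at $s$ are the best responses in the stage game $Q(s)$, and all of them receive positive probability.

Triangulate $X$ and $Y$ so that their faces and the level sets of $b$ are unions of open simplices. For an open simplex $\tau$, let $b(\tau)$ be the value of $b$ on it, and let $f(\tau)$ be the face whose relative interior contains it. If $\tau$ is a face of $\tau'$, then
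$$f(\tau)\subseteq f(\tau'),\qquad b(\tau)\supseteq b(\tau'). \tag{6}$$

Define $\rho_X:X\to X$ and $h_X:X\to Y$ by sending the barycenter of each simplex $\tau$ to the centroids of $f(\tau)$ and $b(\tau)$, respectively. Extend both maps affinely, in simplicial coordinates, over the barycentric subdivision. Define $\rho_Y$ and $h_Y$ likewise. On $P=X\times Y$, put
$$\rho(x,y)=(\rho_X(x),\rho_Y(y)),\qquad h(x,y)=(h_Y(y),h_X(x)).$$
The map $\rho$ sends each face of $P$ into itself.

By Brouwer's theorem, some $z\in P$ equals the Euclidean projection of $z+h(z)-\rho(z)$ onto $P$. The vector $w=h(z)-\rho(z)$ then satisfies $\langle w,z'-z\rangle\le0$ for all $z'\in P$, with equality on the smallest face containing $z$. That face contains $\rho(z)$, so
$$\langle w,w\rangle=\langle w,h(z)-z\rangle-\langle w,\rho(z)-z\rangle\le0.$$
Hence $\rho(z)=h(z)$.

The two components of $z$ lie in open simplices of the barycentric subdivisions, given by chains $\kappa_0<\dots<\kappa_m$ in $X$ and $\tau_0<\dots<\tau_l$ in $Y$. By (6), each component of $\rho(z)$ and $h(z)$ is a convex combination, with positive weights, of the centroids of a chain of faces. A point of a polytope determines such a chain uniquely. Therefore
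$$\{f(\kappa_i)\}_i=\{b(\tau_j)\}_j,\qquad \{f(\tau_j)\}_j=\{b(\kappa_i)\}_i.$$

Compare the largest members in the first equality and the smallest members in the second. By (6),
$$f(\kappa_m)=b(\tau_0),\qquad f(\tau_0)=b(\kappa_m).$$
Any $x\in\kappa_m$ and $y\in\tau_0$ now have the required property. □
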